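# Kernel Evaluations in Minimax Regression: Optimal Cost for Known Smoothness and the Price of Response-Oblivious Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Divide-and-conquer methods save work by evaluating only part of the kernel matrix, but the admissible saving depends on a regularity $r$ and a capacity $s$ that are unknown. We study how many entries are needed to reach the minimax rate $N^{-r/(2r+s)}$, for bounded responses and in the worst case over bounded kernels. For every known $r\ge1/2$, the answer is $N^{1+s/(2r+s)}$ up to logarithms. If only a range $[r_0,r_1]$ for $r$ is given, with $r_0\ge 1/2$, together with a bound on the source norm, one algorithm attains the rate for all $r$ in the range and all $s$. Up to logarithms it evaluates $N^{1+\beta}$ entries, where $\beta=\max\{s/(2r+s),\,s/(4r_0+2s)\}$. For $r\le2r_0+s/2$ this is optimal among all learners. For larger $r$, and $2r_0>s$, it is optimal among learners that may use the responses to decide when to stop, but not which entry to evaluate next.

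**Keywords:** kernel regression; distributed method; adaptation; kernel query complexity; minimax rate

## 1. Introduction

Kernel methods are expensive because the kernel matrix of $N$ samples has $N^2$ entries. Splitting the sample among $m$ machines reduces this number to $N^2/m$, and the minimax rate survives if $m$ is small enough [1–5]. Xie, Hu, Wang and Wang [1] proved this for gradient descent under the maximum correntropy criterion (MCC). Their stopping time $T$ and partition number $m$ depend on unknown parameters, and they asked whether both can be chosen adaptively.

The two parameters raise different problems. Cross-validation can choose $T$ [6]. The purpose of $m$, however, is to save work, and a rule that first tries the expensive candidates saves nothing. The real question is whether a learner can attain both the accuracy and the cost of one that knows the smoothness. We study this question without fixing the loss, the partition or the aggregation rule.

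Let $K$ be a Mercer kernel on a compact set $\mathcal X$ with $K(x,x)\le1$. Let $\mathcal H_K$ be its reproducing kernel Hilbert space, and write $K_x=K(x,\cdot)$.

**Definition 1.** *A learner receives the responses $y_1,\dots,y_N$ and a random seed. It accesses the inputs only by requesting entries $K(x_i,x_j)$ one after another, and it returns the coefficients of a function $\hat f=\sum_ic_iK_{x_i}$. Its cost is the number of requested entries. It is response-oblivious if each requested pair is determined by the seed and the earlier entries. Such a learner may still use the responses freely to decide when to stop and to compute the coefficients.*

For example, a procedure is response-oblivious if it runs distributed MCC along a prescribed list of partition numbers and validates on a fixed holdout set to choose $T$, the scaling parameter $\sigma$ and the moment to stop. So are incremental Nyström methods with leverage score sampling.

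Our algorithm uses the Nyström routine $\mathrm{Nys}(S,\lambda)$ of [7]. For a set $S$ of sample points, it selects landmarks and splits the matrix $G=(K(x_i,x_j)/|S|)_{i,j\in S}$ as
$$G=\tilde G+\Delta,\qquad \tilde G\succeq0,\quad\Delta\succeq0 .$$
It computes $\tilde G$ and the diagonal of $\Delta$, and $\|\Delta\|\le\lambda$ with high probability (Lemma 1).

Put $\ell=\log N$ and assume $N=2n$. Let $I_1,I_2$ be the two halves of the sample, and let $S_k$ consist of the first $k$ points of $I_2$.

**Definition 2.** *Given $1/2\le r_0\le r_1$ and a threshold $C_1$, put $p=\lceil r_1\rceil$ and $T=\lceil4\log_2N\rceil$. The adaptive algorithm has four steps.*

1. **Capacity.** For $\lambda=1,\frac12,\frac14,\dots$, run $\mathrm{Nys}(S_{\lceil\ell^2/\lambda\rceil},\lambda)$ and put
$$e_\lambda=\operatorname{tr}\big(\tilde G(\tilde G+\lambda)^{-1}\big)+\operatorname{tr}(\Delta)/\lambda,\qquad d_\lambda=\ell^6+\max_{\lambda'\ge\lambda}e_{\lambda'} .$$
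End at the first value $\lambda_0$ with $d_{\lambda_0}\ge N\lambda_0^{2r_0}$. Let $\Lambda=\{1,\frac12,\dots,\lambda_0\}$.

2. **Test matrices.** For each $\nu\in\Lambda$, put $n_\nu=\lceil\ell^2N/\sqrt{d_\nu}\rceil$, run $\mathrm{Nys}(S_{n_\nu},\nu)$, and store $H^\nu=\tilde G(\tilde G+\nu)^{-1}$. Then set $\lambda=1$.

3. **Fit.** Run $\mathrm{Nys}(I_1\cup I_2,\lambda/4)$ and double the three matrices, so that $G_{ij}=K(x_i,x_j)/n$. Let $\hat\Delta$ have independent entries, equal to $\Delta_{ij}/\pi_{ij}$ with probability
$$\pi_{ij}=\min\{1,\ \ell^4(\Delta_{ii}+\Delta_{jj})/\lambda\}$$
and to $0$ otherwise. It is drawn afresh at every use. Put $\hat z_0=(y_i)_{i\in I_1}$. For $k=1,\dots,p$, let $\hat z_k$ be the result of $T$ iterations of
$$w\leftarrow(\tilde G+\lambda)^{-1}(\lambda\hat z_{k-1}-\hat\Delta w)\tag{1}$$
from $w=0$, with the matrices restricted to $I_1$. With $\hat c=\hat z_1+\dots+\hat z_p$, put
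$$\hat f_\lambda=\frac1{n\lambda}\sum_{j\in I_1}\hat c_jK_{x_j},\qquad\tilde y_i=y_i-\frac1\lambda\sum_{j\in I_1}(\tilde G+\hat\Delta)_{ij}\hat c_j\quad(i\in I_2).$$

4. **Stop.** Return $\hat f_\lambda$ if $\lambda=\lambda_0$, or if
$$U(\lambda,\nu):=\frac1{n_\nu}\sum_{i\ne j\in S_{n_\nu}}H^\nu_{ij}\tilde y_i\tilde y_j\le C_1\frac{d_\nu}N\qquad\text{for all }\nu\in\Lambda,\ \nu\le\lambda .$$
Otherwise halve $\lambda$ and go to Step 3.

This algorithm is response-oblivious. Iteration (1) is preconditioned gradient descent on a dual ridge problem. The probability $\pi_{ij}$ takes the place of the probability $1/m$ that two points share a machine, and $1/\lambda$ takes the place of the stopping time of [1].

## 2. Assumptions and Main Results

The samples are drawn independently from a distribution $\rho$ with $|y|\le1$ and regression function $f_\rho$. Write $\|\cdot\|$ for the norm of $L^2_{\rho_{\mathcal X}}$ and $L_K$ for the integral operator of $K$. Fix $R,C_0>0$. For $r\ge1/2$ and $0<s\le1$, let $\mathcal P(r,s)$ be the class of problems $(K,\rho)$ such that
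$$f_\rho=L_K^rh\quad\text{with }\|h\|\le R,\tag{2}$$
$$\mathcal N(\lambda):=\operatorname{tr}\big(L_K(L_K+\lambda)^{-1}\big)\le C_0\lambda^{-s}\quad\text{for all }\lambda>0.\tag{3}$$
These are the assumptions of [1], and the minimax rate is $N^{-r/(2r+s)}$ [8]. All results hold for sufficiently large $N$, with constants that depend neither on $N$ nor on the problem in the class.

**Theorem 1.** *Let $1/2\le r_0\le r_1$. There is a threshold $C_1$, depending only on $r_0,r_1,R$, with the following property. For every $r\in[r_0,r_1]$, every $s\in(0,1]$ and every problem in $\mathcal P(r,s)$, with confidence at least $1-N^{-2}$, the algorithm of Definition 2 satisfies*
$$\|\hat f-f_\rho\|\le CN^{-\frac r{2r+s}}$$
*and has cost at most $CN^{1+\beta}(\log N)^6$, where*
$$\beta=\max\Big\{\frac s{2r+s},\ \frac s{4r_0+2s}\Big\}.\tag{4}$$

Fix $A>0$, and let $\delta_0>0$ be a sufficiently small absolute constant. Call a learner *accurate on $\mathcal P(r,s)$* if, on every problem in the class, $\|\hat f-f_\rho\|\le AN^{-r/(2r+s)}$ with confidence at least $1-\delta_0$. The next two theorems hold even if the learner knows $K$ and $\rho_{\mathcal X}$.

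**Theorem 2.** *Every learner that is accurate on $\mathcal P(r,s)$ has, on some problem in this class, cost greater than $cN^{1+s/(2r+s)}$ with probability greater than $\delta_0$.*

**Theorem 3.** *Let $r_0\ge1/2$ and $2r_0>s$. There is a problem with $f_\rho=0$, belonging to $\mathcal P(r,s)$ for every $r$, on which every response-oblivious learner that is accurate on $\mathcal P(r_0,s)$ has cost greater than*
$$cN^{1+\frac s{4r_0+2s}}(\log N)^{-4}$$
*with probability at least $1/2$.*

Measure the cost on a class by its worst $(1-\delta_0)$-quantile, and take $A$ large. Theorem 1 with $r_0=r_1=r$ and Theorem 2 give the first corollary. The three theorems together give the second.

**Corollary 1.** *For every $r\ge1/2$ and $0<s\le1$, the least cost of a learner accurate on $\mathcal P(r,s)$ is $N^{1+s/(2r+s)}$, up to logarithmic factors.*

**Corollary 2.** *Let $2r_0>s$. Among response-oblivious learners that are accurate for all regularities in $[r_0,r_1]$, the least cost on $\mathcal P(r,s)$, for $r$ in that range, is $N^{1+\beta}$ up to logarithmic factors. In this class of learners, adaptation is free up to logarithms if and only if $r\le2r_0+s/2$.*

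**Remark 1.** Let $d_0=N^{s/(2r_0+s)}$. Fitting the roughest admissible target costs $Nd_0$ entries. Verifying that this fit is unnecessary costs $N\sqrt{d_0}$. For $s=1$ and $r_0=1/2$, cross-validating Nyström estimators over the whole range costs about $N^{3/2}$ on every target. Theorem 1 gives $N^{4/3}$ for $r=1$ and $N^{5/4}$ for $r\ge3/2$, up to logarithms.

**Remark 2.** The lower bounds do not involve a loss function. In particular, distributed MCC can be accurate only if $m=O(N^{2r/(2r+s)})$, whatever $T$ and $\sigma$ are.

## 3. Discussion and Conclusions

For known parameters, write the cost as $N^{1+e/(2r+s)}$, ignoring logarithms and arbitrarily small powers of $N$.

| Method | Exponent $e$ |
|---|---|
| Distributed MCC [1] | $r+s+1/2$ |
| Distributed spectral algorithms [4] | $1$ |
| Nyström methods with leverage scores [7,9,10] | $s\max\{1,r\}$ |
| Corollary 1, upper and lower bound | $s$ |

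The recent improvements of [1] by Meng, Mao and Guo [5] still have $e\ge1$. Our upper bound improves on all these results when $r>1$ and $s<1$.

Lower bounds on kernel evaluations go back to Cesa-Bianchi, Mansour and Shamir [11]. Fernández, Woodruff and Yasuda [12] proved that approximating the ridge coefficient vector takes $N$ times the effective dimension. Theorem 2 borrows their device of blocks of two sizes, but it concerns the prediction error of an arbitrary coefficient vector.

Statistical adaptation is well understood [6,13], and recent stopping rules for random features also aim to reduce its cost [14,15]. The closest precedent for (4) is due to Blanchard, Hoffmann and Reiß [16]. They found a square-root threshold for stopping rules that read singular value coordinates in a fixed order. Here no eigenbasis is available, and the learner may choose any entries in the light of earlier ones.

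Several ingredients are known: Lepskii's principle [13], testing for signal with about $\sqrt d$ samples in dimension $d$ [17], entrywise sampling [18], Nyström preconditioning [19], the second moment method for testing [20], and coupling by single-site resampling in the manner of Dobrushin. The main new step is Proposition 3. For a suitable kernel, $k$ entries in a row constrain the signal coordinates of that point only by a displacement of order $k/\sqrt d$, up to logarithms.

Three limitations should be stated. First, Theorem 3 is proved only for response-oblivious learners. We do not know whether choosing entries from the responses helps when $r>2r_0+s/2$.

Second, we count the kernel evaluations of training, in the worst case over kernels. The arithmetic is polynomial but has not been optimized, and special kernels may be cheaper. As in [1], each prediction takes $O(N)$ further evaluations.

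Third, Definition 2 is not plain averaging. It uses the quadratic loss, which is the limit of the correntropy loss in the regime $\sigma\to\infty$ of [1]. We do not treat upper bounds for fixed $\sigma$ or unbounded noise.

## 4. Proofs of Main Results

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms of a matrix. In Sections 4.1–4.3, the constants in $\lesssim$ and $\asymp$ depend only on $r_0,r_1,R$ until (3) is invoked. "With high probability" (w.h.p.) means with failure probability $O(N^{-9})$. Fewer than $N^3$ such events are used, so they hold together with confidence $1-N^{-2}$.

### 4.1. Preliminaries

On $\mathcal H_K$, let $L=\mathbb E\,K_x\otimes K_x$ and $L_S=|S|^{-1}\sum_{i\in S}K_{x_i}\otimes K_{x_i}$. Put
$$\|f\|_S^2=\langle f,L_Sf\rangle_K,\qquad\|f\|_\lambda^2=\|f\|^2+\lambda\|f\|_K^2,\qquad\mathcal N_S(\lambda)=\operatorname{tr}\big(L_S(L_S+\lambda)^{-1}\big).$$
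By (2), $f_\rho=L^{r-1/2}g_\rho$ with $\|g_\rho\|_K\le R$.

**Lemma 1** (Musco and Musco [7]). *W.h.p., recursive ridge leverage score sampling evaluates $O(|S|(1+\mathcal N_S(\lambda))\ell^2)$ entries and returns a Nyström approximation with $0\preceq\tilde G\preceq G\preceq\tilde G+\lambda$.*

The $i$th eigenvalue of $\Delta$ is at most $\lambda$ and at most the $i$th eigenvalue of $G$. This and the resolvent identity give
$$\operatorname{tr}\Delta\le2\lambda\mathcal N_S(\lambda),\qquad0\le\mathcal N_S(\lambda)-\operatorname{tr}\big(\tilde G(\tilde G+\lambda)^{-1}\big)\le\operatorname{tr}(\Delta)/\lambda.\tag{5}$$

**Lemma 2.** *If $1/N\le\lambda\le1$ and $S$ is a fixed index set with $|S|\ge\ell^2/\lambda$, then w.h.p.*
$$\tfrac12(L+\lambda)\preceq L_S+\lambda\preceq2(L+\lambda),\qquad1+\mathcal N_S(\lambda)\asymp1+\mathcal N(\lambda).$$

**Proof.** The operators $(L+\lambda)^{-1/2}(K_x\otimes K_x)(L+\lambda)^{-1/2}$ have trace at most $1/\lambda$ and mean at most $I$. The operator Bernstein inequality [21] gives the first claim. Hence $\mathcal N_S(\lambda)\asymp\operatorname{tr}(L_S(L+\lambda)^{-1})$. The last quantity is an average of independent variables in $[0,1/\lambda]$ with mean $\mathcal N(\lambda)$, and the scalar Bernstein inequality gives the second claim. □

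We apply Lemma 2 to all admissible dyadic $\lambda$ and all the sets $S_k$, $I_1$, $I_1\cup I_2$. By (5), $d_\lambda\asymp\mathcal N(\lambda)+\ell^6$. Since $\mathcal N(\lambda/2)\le2\mathcal N(\lambda)$, the rule ending Step 1 yields, on $\Lambda$,
$$d_{\lambda/2}\lesssim d_\lambda,\qquad\ell^6\le d_\lambda\lesssim N\lambda^{2r_0}\le N\lambda,\qquad n_\lambda\lambda\gtrsim\ell^5.\tag{6}$$

Fix $\lambda\in\Lambda$. Starting from $f_0=f_0^*=0$, define the population and empirical iterated ridge sequences by
$$(L+\lambda)f_k=Lf_\rho+\lambda f_{k-1},\qquad(L_{I_1}+\lambda)f_k^*=\frac1n\sum_{i\in I_1}y_iK_{x_i}+\lambda f_{k-1}^* .$$
Then $f_\rho-f_k=\lambda^k(L+\lambda)^{-k}f_\rho$. Thus $\|f_k\|_K\le R$ and, since $p\ge r$,
$$\|f_\rho-f_p\|_\lambda\le R\lambda^r.\tag{7}$$
Put $\varepsilon_\lambda=\sqrt{d_\lambda/N}$.

**Lemma 3.** *W.h.p., $\|f_k^*-f_k\|_\lambda\lesssim\varepsilon_\lambda$ and $\|f_k^*\|_K\lesssim1$ for $k\le p$.*

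**Proof.** Let $\xi_k$ be the centred average of $(y_i-f_k(x_i))K_{x_i}$ over $I_1$. Then
$$(L_{I_1}+\lambda)(f_k^*-f_k)=\xi_k+\lambda(f_{k-1}^*-f_{k-1}).$$
Since $|y-f_k(x)|\le1+R$, Bousquet's inequality [22] gives w.h.p., for each dyadic $\lambda$,
$$\|(L+\lambda)^{-1/2}\xi_k\|_K\lesssim\sqrt{(\mathcal N(\lambda)+\ell)/n}+\ell/(n\sqrt\lambda).$$
On $\Lambda$ this is $O(\varepsilon_\lambda)$. Lemma 2 and induction give the first claim. The second follows because $\varepsilon_\lambda^2\lesssim\lambda$. □

**Lemma 4.** *For fixed vectors $v,w$, w.h.p. over $\hat\Delta$,*
$$|v^\top(\hat\Delta-\Delta)w|\lesssim\lambda\ell^{-3/2}|v|\,\|w\|_\infty .$$
*Moreover, w.h.p. $\hat\Delta$ requires $O(Nd_\lambda\ell^4)$ entries.*

**Proof.** Only pairs with $\pi_{ij}<1$ contribute. Since $|\Delta_{ij}|\le(\Delta_{ii}+\Delta_{jj})/2$, each summand is at most $\lambda\ell^{-4}|v|\|w\|_\infty$ in absolute value. Since $\sum_j\Delta_{ij}^2\le\lambda\Delta_{ii}$, the variance is at most $\lambda^2\ell^{-4}|v|^2\|w\|_\infty^2$. Bernstein's inequality gives the first claim. The expected number of entries is at most $2N\ell^4\operatorname{tr}(\Delta)/\lambda$, so (5) and Chernoff's bound give the second. □

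### 4.2. Bound for the Learning Sequence

**Proposition 1.** *W.h.p., $\|\hat c\|_\infty\lesssim1$ and $\|\hat f_\lambda-f_p\|_\lambda\lesssim\varepsilon_\lambda$.*

**Proof.** Restrict all matrices to $I_1$, so that $\|\Delta\|\le\lambda/2$. Put
$$B=\lambda(\tilde G+\lambda)^{-1},\qquad E=-B\Delta/\lambda,\qquad F(w)=\frac1{n\lambda}\sum_{i\in I_1}w_iK_{x_i}.$$
Then $\|B\|\le1$ and $\|E\|\le1/2$. The exact residuals $z_k=\lambda^k(G+\lambda)^{-k}\hat z_0$ have entries $y_i-f_k^*(x_i)$, and $F(z_k)=f_k^*-f_{k-1}^*$. By Lemma 3, $\|z_k\|_\infty+\|F(z_k)\|_K\lesssim1$.

We first bound $E^tz_k$ in the maximum norm. For $P\succeq0$, write $[w]_P^2=w^\top Pw/(n\lambda^2)$. If all $P_{ii}\le1/n$, the Cauchy–Schwarz inequality gives $\|Pw\|_\infty\le\lambda[w]_P$. For $w'=Ew$ we have $(\tilde G+\lambda)w'=-\Delta w$, and therefore $[w']^2_{\tilde G+\lambda}\le[w]_\Delta^2/2$. It follows that
$$[w']_\Delta\le[w]_\Delta,\qquad\|w'\|_\infty\le[w]_\Delta+[w']_{\tilde G}\le2[w]_\Delta .$$
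Since $[z_k]_\Delta\le[z_k]_G=\|F(z_k)\|_K$, we obtain $\|E^tz_k\|_\infty\lesssim1$ for all $t\ge0$.

Iteration (1) can be written as
$$w\leftarrow Ew+B(\hat z_{k-1}+\zeta),\qquad\zeta=(\Delta-\hat\Delta)w/\lambda .$$
We have $(I-E)z_k=Bz_{k-1}$ and $E^jB=B(-\Delta B/\lambda)^j$. By induction over the stages, the $t$th iterate of stage $k$ therefore equals
$$(I-E^t)z_k+\vartheta+\sum_aBW_a\zeta_a.\tag{8}$$
The sum runs over at most $pT$ earlier steps. Each $W_a$ is determined by $\tilde G,\Delta,k,t$ and has norm at most $2^p$. The vector $\vartheta$ collects the remainders $E^Tz_j$ of earlier stages, so $|\vartheta|\lesssim2^{-T}\sqrt n\le N^{-3}$.

Apply Lemma 4, conditionally on the past, to each row of each $BW_a$. The maximum norm of (8) is then at most a constant plus $O(\ell^{-1/2})$ times the largest maximum norm of an earlier iterate. By induction all iterates are bounded, and $\|\hat c\|_\infty\lesssim1$.

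Next, put $J=\lambda^{-1}G^{1/2}(G+\lambda)^{1/2}$. Then
$$\|F(w)\|_{I_1}^2+\lambda\|F(w)\|_K^2=|Jw|^2/n .$$
Since $\|(G+\lambda)(\tilde G+\lambda)^{-1}\|\le3/2$, we have
$$\|JBW_a\|_F\lesssim\|G^{1/2}(G+\lambda)^{-1/2}\|_F\lesssim\sqrt{d_\lambda}.$$
Lemma 4, applied to the rows of $JBW_a$, gives $|JBW_a\zeta_a|\lesssim\ell^{-3/2}\sqrt{d_\lambda}$. The terms $\vartheta$ and $E^Tz_k$ are negligible because $\|J\|\lesssim N$. Summing (8) with $t=T$ over $k$ and using Lemma 2, we get $\|\hat f_\lambda-f_p^*\|_\lambda\lesssim\varepsilon_\lambda$. Lemma 3 completes the proof. □

### 4.3. The Stopping Rule and the Proof of Theorem 1

**Proposition 2.** *Let $\nu\le\lambda$ in $\Lambda$, $S=S_{n_\nu}$ and $u=f_\rho-\hat f_\lambda$. W.h.p.,*
$$\tfrac14\|u\|^2-3\nu\|u\|_K^2-2\varepsilon_\nu^2\le U(\lambda,\nu)\le3\|u\|_\lambda^2+2\varepsilon_\nu^2 .$$

**Proof.** Condition on the inputs, the landmarks and $\hat c$. Then $\tilde y_i=u(x_i)+\xi_i$, where the $\xi_i$ are independent, centred and of bounded variance. By Lemma 4, $|\xi_i|\le3$ w.h.p. Conditioning on these events preserves independence and moves each mean by $O(N^{-4})$, which is negligible below.

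Let $H=H^\nu$, let $H^\circ$ be its off-diagonal part, and let $\mathbf u=(u(x_i))_{i\in S}$. We have $\|H^\circ\|\le1$ and $\|H^\circ\|_F^2\le\operatorname{tr}H\lesssim d_\nu$. The Hanson–Wright [23] and Hoeffding inequalities give
$$\Big|U(\lambda,\nu)-\frac{\mathbf u^\top H^\circ\mathbf u}{n_\nu}\Big|\le C\frac{\sqrt{d_\nu\ell}}{n_\nu}+C\sqrt{\frac\ell{n_\nu}}\|u\|_S\le2\varepsilon_\nu^2+\tfrac14\|u\|_S^2 .$$
By (6), $0\le H_{ii}\le1/(n_\nu\nu)\le1/4$. Also $0\preceq I-H\preceq2\nu(G+\nu)^{-1}$ and $\mathbf u^\top(G+\nu)^{-1}\mathbf u\le n_\nu\|u\|_K^2$, where $G$ is the matrix of $S$. Hence
$$\tfrac34\|u\|_S^2-2\nu\|u\|_K^2\le\mathbf u^\top H^\circ\mathbf u/n_\nu\le\|u\|_S^2 .$$
Finally, Lemma 2 gives $\frac12\|u\|^2-\frac\nu2\|u\|_K^2\le\|u\|_S^2\le2\|u\|_\lambda^2$. □

**Proof of Theorem 1.** Let $\lambda_*$ be the largest element of $\Lambda$ with $d_{\lambda_*}\ge N\lambda_*^{2r}$. It exists because $r\ge r_0$. Put $\varepsilon_*=\varepsilon_{\lambda_*}$.

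By (7) and Proposition 1, $\|f_\rho-\hat f_{\lambda_*}\|_{\lambda_*}\lesssim\varepsilon_*$. Since $\varepsilon_*\le\varepsilon_\nu$ for $\nu\le\lambda_*$, Proposition 2 shows that all tests at $\lambda_*$ pass if $C_1$ is large enough. So the algorithm stops at some $\lambda\ge\lambda_*$.

For this $\lambda$, write $u=v+(f_p-\hat f_\lambda)$ with $v=f_\rho-f_p$. The second term has $\|\cdot\|_{\lambda_*}$-norm $O(\varepsilon_*)$. The function $v$ satisfies (2), so splitting the spectrum of $L$ at $96\lambda_*$ gives
$$\lambda_*\|v\|_K^2\le\|v\|^2/96+C\lambda_*^{2r}.$$
Consequently $\lambda_*\|u\|_K^2\le\|u\|^2/24+C\varepsilon_*^2$. The test with $\nu=\lambda_*$ has passed, so Proposition 2 yields
$$C_1\varepsilon_*^2\ge\|u\|^2/8-C\varepsilon_*^2 .$$
Thus $\|u\|\lesssim\varepsilon_*$.

We now use (3). By (6) and the maximality of $\lambda_*$,
$$d_{\lambda_*}\lesssim\min\{N\lambda_*^{2r},\ \lambda_*^{-s}+\ell^6\}\lesssim N^{s/(2r+s)} .$$
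This proves the error bound. In the same way, $d_{\lambda_0}\lesssim N^{s/(2r_0+s)}$.

The grid has $O(\ell)$ elements. By Lemma 1 and (6), Step 1 costs $O(N\ell^5)$ and Step 2 costs $O(N\sqrt{d_{\lambda_0}}\,\ell^5)$. By Lemmas 1 and 4, the fits with $\lambda\ge\lambda_*$ cost $O(Nd_{\lambda_*}\ell^6)$ in total. Step 4 needs no further entries. □

### 4.4. Proof of Theorem 2

Let $d$ be even. An input is a pair $x=(a,\omega)$ consisting of a block $a\in\{1,\dots,2d\}$ and an independent uniform sign $\omega$. Block $a$ has probability $q_a=1/(3d)$ if $a\le d$ and $q_a=2/(3d)$ otherwise. Put
$$K(x,x')=\kappa\,\omega\omega'\mathbf 1\{a=a'\},\qquad\kappa=c_0d^{1-1/s}.$$
The eigenvalues are $\kappa q_a$. Since $t/(t+\lambda)\le(t/\lambda)^s$, condition (3) holds for small $c_0$.

Let $\tau=R(\kappa/(3d))^r\le1/2$, and let the $\theta_a$ be independent and uniform on $\{\pm\tau\}$. Let $y\in\{\pm1\}$ have mean $f_\rho(x)=\theta_a\omega$. Then (2) holds. Given $\theta$ and the blocks, $y_i$ is a uniform sign, independent of $\eta_i=\omega_iy_i$, and $\eta_i$ has mean $\theta_{a_i}$.

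We show that a learner with cost at most $Q=d^2/(2000\tau^2)$ has error at least $c_1\tau$ with probability at least $c_2$, where $c_1,c_2$ are absolute constants.

*Few points are exposed.* Let $k_i$ be the number of points $j\ne i$ for which $K(x_i,x_j)$ is evaluated. Call $i$ exposed if one of these entries is nonzero.

Fix everything except $(a_i,\eta_i)$, and consider the run in which all off-diagonal entries involving $i$ are answered by zero. Let $t$ be the number of partners of $i$ in that run, capped at $d/2$. Then $i$ is exposed with probability at most $2t/d$. With probability at least $2/3$, $a_i$ avoids the blocks of the first $t$ partners, and then $k_i\ge t$. Thus $\Pr(i\text{ is exposed})\le3\mathbb Ek_i/d$, and the expected number of exposed points is at most $6Q/d$.

*Most signs remain uncertain.* Given the seed, the responses and all the blocks, the run depends only on the exposed $\eta_i$. Reveal these in order of exposure. The posterior means $m_a$ of $\theta_a/\tau$ are martingales. Each revelation changes one of them, from $m$ to $(m+\eta_i\tau)/(1+m\eta_i\tau)$, hence by at most $2\tau$. Therefore
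$$\mathbb E\sum_am_a^2\le24\tau^2Q/d .$$
Call block $a$ good if $|m_a|\le1/2$. With probability at least $0.9$, at most $d/2$ blocks are not good.

On that event choose $d/2$ good blocks of each size. Put $\chi(a)=2$ on the chosen small blocks, $\chi(a)=-1$ on the chosen large blocks, and $\chi(a)=0$ elsewhere. Then $\sum_aq_a\chi(a)=0$ and $\sum_a\chi(a)=d/2$.

*The coefficients cannot follow the block sizes.* Let $b$ be the vector with entries $b_i=\kappa c_iy_i$, for unexposed $i$. Condition on the seed, $\theta$, the responses, the evaluated entries and the exposed points. This fixes $b$ and $\chi$. The remaining blocks are distributed as independent draws from $q$, conditioned to differ along the evaluated pairs.

Resample these blocks one at a time. Propose a fresh $a_i'\sim q$, and keep it if it is allowed. Otherwise draw from the conditional law. This preserves the joint law, and proposal $i$ is rejected with probability at most $k_i/d$. The $\chi(a_i')$ are independent and centred, so the Cauchy–Schwarz inequality gives, conditionally,
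$$\mathbb E\Big|\sum_ib_i\chi(a_i)\Big|\le|b|\big(2+3\sqrt{2Q/d}\big)\lesssim|b|\sqrt d/\tau .$$
Put $B_a=\sum_{i:a_i=a}b_i$ and $V=\tau^2\sum_{a\text{ good}}(B_a-1)^2+|b|^2$. By Markov's inequality, with total probability at least $0.8$,
$$\frac d2=\sum_a\chi(a)(1-B_a)+\sum_ib_i\chi(a_i)\lesssim\frac{\sqrt{dV}}\tau .$$
In that case $V\gtrsim d\tau^2$.

*Conclusion.* Condition now on the seed, the responses, all blocks, the exposed $\eta_i$, and the $\theta_a$ of the blocks that are not good. This fixes $V$. On block $a$ the error is $\omega W_a$, where
$$W_a=\text{constant}+(B_a-1)\theta_a+\sum_{i\text{ unexposed}:\,a_i=a}b_i(\eta_i-\theta_a).$$
The two random terms are uncorrelated, so $\mathbb E\sum_aW_a^2\ge3V/4$. For good $a$, each value of $\theta_a$ has probability at least $1/4$. Given $\theta$, the $\eta_i$ are independent with means $\pm\tau$. Hence $\mathbb EW_a^4\lesssim(\mathbb EW_a^2)^2$. The Minkowski and Paley–Zygmund inequalities give $\sum_aW_a^2\gtrsim V$ with probability bounded below by an absolute constant. Since $q_a\ge1/(3d)$, the claim follows.

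Take the largest even $d$ with $c_1\tau>AN^{-r/(2r+s)}$. Then $Q\asymp N^{1+s/(2r+s)}$. If $\delta_0<c_2/2$, the theorem follows by applying the claim to the learner cut off after $Q$ entries. □

### 4.5. Proof of Theorem 3

Let $\mathbb S_D$ be the sphere of radius $\sqrt D$ in $\mathbb R^D$, with its uniform measure. We use two standard facts.

**(a)** A matrix whose $k$ columns are independent points of $\mathbb S_D$ has norm at most $C(\sqrt D+\sqrt k)+t$ with probability at least $1-2e^{-ct^2}$. If $k\le D$, then with the same probability its singular values lie within $C\sqrt k+t$ of $\sqrt D$ ([24], Theorems 5.39 and 5.58).

**(b)** For $d\ge4$, the sphere $\mathbb S_d$ has Ricci curvature at least $1/2$. By the Bakry–Émery and Otto–Villani theorems [25], a law with density $\varrho$ can be coupled to the uniform law with mean squared distance at most $4\int|\nabla\log\varrho|^2\varrho$. Also, 1-Lipschitz functions on a product of such spheres have sub-Gaussian deviations with an absolute constant.

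Let $d$ be a power of two. An input is $x=(h^{(2)},h^{(4)},\dots,h^{(d)},g)$, with independent uniform components $h^{(D)}\in\mathbb S_D$ and $g\in\mathbb S_d$. Put
$$K(x,x')=\sum_{D=2,4,\dots,d}\mu_D\langle h^{(D)},h'^{(D)}\rangle+\mu_d\langle g,g'\rangle,\qquad\mu_D=c_0(D\ell)^{-1/s}.$$
For $d\le N$ and small $c_0$, the diagonal of $K$ is a constant at most $1$, and (3) holds. The signal will depend on $g$ alone, and the components $h^{(D)}$ serve to conceal $g$.

Responses are signs. Under the null hypothesis, $f_\rho=0$. Under the alternative, $f_\rho(x)=\langle\theta,g\rangle$, where $\theta$ is uniform on $\{\pm\tau/\sqrt d\}^d$ and $\tau=R\mu_d^{r_0}$.

Put $\epsilon=AN^{-r_0/(2r_0+s)}$, and take the largest $d$ with $\tau\ge C_2\epsilon$, for a large absolute constant $C_2$. Then, for some $\gamma>0$,
$$d\asymp N^{s/(2r_0+s)}/\ell,\qquad\tau^2/d\asymp\ell/N,\qquad d^2\le N^{1-\gamma}.\tag{9}$$
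The last inequality uses $2r_0>s$. In particular $|f_\rho|\le\tau\sqrt d\le1$, and all these problems belong to $\mathcal P(r_0,s)$.

Let $Q=\lfloor c_3N\sqrt d\,\ell^{-7/2}\rfloor\ge N$, with $c_3$ small. Draw one further input $x_0$. Let $\mathcal O$ consist of the seed, the first $Q$ entries in the learner's order of evaluation, and all entries $K(x_0,x_i)$. Because the learner is response-oblivious, $\mathcal O$ is a function of the seed and the inputs alone.

For $1\le i\le N$, let $J_i$ be the set of $j\ne i$ paired with $i$ in $\mathcal O$, and put $k_i=|J_i|\ge1$. Then $\sum_ik_i\le3Q$.

**Proposition 3.** *There are inputs $x_1^*,\dots,x_N^*$, having the same joint law with $\mathcal O$ as the original inputs, and independent uniform points $z_1,\dots,z_N\in\mathbb S_d$, independent of $\mathcal O$, such that*
$$\mathbb E\sum_{i=1}^N\frac{|g_i^*-z_i|^2}{k_i}\lesssim\frac{\ell^2Q}d .$$

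**Proof.** We resample the points in the order $1,\dots,N$. Each step will preserve $\mathcal O$ and the joint law of the seed and the inputs.

Consider step $i$. For a set $J$ of $k$ other points, let $D$ be the least power of two above $C_3k\ell$, where $C_3$ is a large constant. Call $J$ light if $D\le d$.

For light $J$, let $H_J$ and $G_J$ be the matrices with columns $h_j^{(D)}$ and $g_j$, $j\in J$. By (a) and a union bound, with probability at least $1-N^{-5}$ all light sets satisfy
$$\sigma_{\min}(H_J)\ge\sqrt D/2,\qquad\|G_J\|\le2\sqrt d.\tag{10}$$
This event does not involve $x_i$.

Fix a light $J$. Let $\mathcal I_J$ consist of the seed, all other inputs, all components of $x_i$ except $(g_i,h_i^{(D)})$, and the values $K(x_i,x_j)$ for $j\in J$. By replaying the evaluations, one sees that $\mathcal I_J$ determines whether $J_i=J$, and that it determines $\mathcal O$ when $J_i=J$. On that event we may therefore resample $(g_i,h_i^{(D)})$ from its law given $\mathcal I_J$.

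To find this law, write $H_J=YP$, where $Y$ has orthonormal columns and $P$ is $k\times k$. Put $w=Y^\top h_i^{(D)}$. It has density
$$\psi(w)\propto(1-|w|^2/D)_+^{(D-k-2)/2}.$$
Given the rest of $\mathcal I_J$, observing the $k$ kernel values is the same as observing
$$w_0=w+\Xi g_i,\qquad\Xi=(\mu_d/\mu_D)P^{-\top}G_J^\top .$$
By (10), $\|\Xi\|^2\le16(D/d)^{2/s-1}\lesssim k\ell/d$. The conditional density of $g_i$ is proportional to $\psi(w_0-\Xi g)$, and
$$|\nabla\log\psi(w)|^2\le\Phi_J:=\frac{|w|^2}{(1-|w|^2/D)^2}.$$
By (b), we can draw $g_i^*$ from this density together with a uniform $z_i$ so that
$$\mathbb E\big[|g_i^*-z_i|^2\mid\mathcal I_J\big]\lesssim\frac{k\ell}d\,\mathbb E[\Phi_J\mid\mathcal I_J].\tag{11}$$
We do so, with fresh randomness, when $J_i=J$ is light and (10) holds. We then draw $h_i^{(D)}$ from its law given $\mathcal I_J$ and $g_i^*$. In all other cases we keep $x_i$ and draw $z_i$ independently. In every case $z_i$ is uniform given the whole past, which proves the independence claims.

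It remains to bound $\Phi_{J_i}$. For fixed $J$, the variable $\Phi_J$ is distributed as $D(\upsilon+\upsilon^2)$, where $\upsilon$ is a ratio of independent $\chi^2_k$ and $\chi^2_{D-k}$ variables. For $q=4k\lceil\ell\rceil$, the moment formulas for these laws give
$$\|\upsilon\|_{L^{2q}}\le\frac{k+4q}{D-k-4q},\qquad\text{hence}\qquad\|\Phi_J\|_{L^q}\le Cq .$$
Thus $\mathbb E[\Phi_J\mathbf 1\{\Phi_J>eCq\}]\le Cqe^{1-q}$. Summing over the at most $N^k$ sets of each size $k$ gives
$$\mathbb E[\Phi_{J_i};\,J_i\text{ light}]\lesssim\ell\,\mathbb Ek_i .$$
By (11), the light case contributes $O(\ell^2\mathbb Ek_i/d)$ to $\mathbb E[|g_i^*-z_i|^2/k_i]$.

If $J_i$ is not light, then $k_i\gtrsim d/\ell$, and so $|g_i^*-z_i|^2/k_i\le4d/k_i\lesssim\ell^2k_i/d$. Failure of (10) contributes at most $4dN^{-5}$. Summation over $i$ proves the proposition. □

**Proposition 4.** *Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of $(\mathcal O,y_1,\dots,y_N)$ under the null hypothesis and the alternative. If $c_3$ is small enough, then $\mathbb P_1(\mathcal A)\ge\mathbb P_0(\mathcal A)-1/4$ for every event $\mathcal A$.*

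**Proof.** Let $\Gamma$ and $Z$ be the matrices with rows $g_i^*$ and $z_i$, and put $M=\Gamma-Z$. By Proposition 3 and (a), there is an event $\Omega$ of probability at least $0.98$ on which
$$\sum_i\frac{|M_i|^2}{k_i}\lesssim\frac{\ell^2Q}d,\qquad\|\Gamma_I\|^2+\|Z_I\|^2\lesssim|I|\ell+d\quad\text{for every set }I\text{ of rows}.$$
We may generate the responses from the resampled inputs. Then $d\mathbb P_1/d\mathbb P_0$ is at least
$$\varrho=\mathbb E\Big[\mathbf 1_\Omega\prod_i\big(1+y_i\langle\theta,g_i^*\rangle\big)\ \Big|\ \mathcal O\Big],$$
where the $y_i$ are held fixed. We have $\mathbb E_0\varrho\ge0.98$. Let primes denote a conditionally independent copy given $\mathcal O$. Averaging over the uniform signs $y_i$ gives
$$\mathbb E_0\varrho^2\le\mathbb E\big[\mathbf 1_\Omega\mathbf 1_{\Omega'}\exp(\theta^\top\Gamma^\top\Gamma'\theta')\big].\tag{12}$$

Decompose $\Gamma^\top\Gamma'=Z^\top Z'+M^\top\Gamma'+Z^\top M'$. For dyadic $k$, let $I=\{i:k\le k_i<2k\}$. This set is the same in both copies, and $|I|\le3Q/k$. On $\Omega\cap\Omega'$ we have $\|M_I\|_F^2\lesssim\min\{k\ell^2Q/d,\ dN\}$. Hence
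$$\|M_I^\top\Gamma_I'\|_F^2\lesssim\|M_I\|_F^2\,(|I|\ell+d)\lesssim\ell^3Q^2/d+d^2N .$$
The same bound holds for $Z_I^\top M_I'$. Summing over the $O(\ell)$ values of $k$ and using (9), we obtain
$$\|M^\top\Gamma'+Z^\top M'\|_F\lesssim\ell^{5/2}Q/\sqrt d+\ell d\sqrt N\lesssim c_3N/\ell .$$

The matrices $Z$ and $Z'$ are independent. Given $Z'$, the function $\|Z^\top Z'\|_F$ has mean at most $d\sqrt N$ and Lipschitz constant $\|Z'\|$, which is $O(\sqrt{N\ell})$ on $\Omega'$. By (b),
$$\Pr\big(\Omega',\ \|Z^\top Z'\|_F>c_3N/\ell\big)\le e^{-cN/\ell^3}.$$
The exponent in (12) is always at most $N\tau^2d\lesssim d^2\ell$. By (9), this event contributes $o(1)$ to (12).

On the rest of $\Omega\cap\Omega'$, the matrix $O=(\tau^2/d)\Gamma^\top\Gamma'$ satisfies $\|O\|_F\lesssim c_3$. Using $\cosh t\le e^{t^2/2}$ twice, we may replace the signs of $\theta$ and $\theta'$ by standard Gaussian variables. For small $c_3$ this gives
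$$\mathbb E_{\theta,\theta'}\exp(\theta^\top\Gamma^\top\Gamma'\theta')\le\det(I-O^\top O)^{-1/2}\le1.01 .$$
Therefore $\mathbb E_0(\varrho-1)^2\le1.02-1.96+1=0.06$, and $\mathbb E_0|\varrho-1|\le1/4$. □

**Proof of Theorem 3.** Let $\mathcal A$ be the event that the learner stops within $Q$ entries and $|\hat f(x_0)|\le10\epsilon$. It is determined by $\mathcal O$ and the responses.

By accuracy and Chebyshev's inequality, $|\hat f(x_0)-f_\rho(x_0)|\le10\epsilon$ with probability at least $0.99-\delta_0$ under either hypothesis. Under the alternative, $f_\rho(x_0)/\tau$ has a density bounded by an absolute constant. So $|f_\rho(x_0)|>20\epsilon$ with probability at least $0.99$ if $C_2$ is large. Hence $\mathbb P_1(\mathcal A)\le\delta_0+0.02$.

For $\delta_0\le0.01$, Proposition 4 now gives
$$\mathbb P_0(\text{cost}\le Q)\le\mathbb P_0(\mathcal A)+\delta_0+0.01\le\tfrac14+2\delta_0+0.03<\tfrac12 .$$
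By (9), $Q\asymp N^{1+s/(4r_0+2s)}\ell^{-4}$, which completes the proof. □

## References

1. Xie, F.; Hu, T.; Wang, S.; Wang, B. Maximum correntropy criterion with distributed method. *Mathematics* **2022**, *10*, 304.
2. Zhang, Y.; Duchi, J.; Wainwright, M. Divide and conquer kernel ridge regression: A distributed algorithm with minimax optimal rates. *J. Mach. Learn. Res.* **2015**, *16*, 3299–3340.
3. Lin, S.B.; Zhou, D.X. Distributed kernel-based gradient descent algorithms. *Constr. Approx.* **2018**, *47*, 249–276.
4. Lin, J.; Cevher, V. Optimal convergence for distributed learning with stochastic gradient methods and spectral algorithms. *J. Mach. Learn. Res.* **2020**, *21*.
5. Meng, J.Y.; Mao, Y.; Guo, Z.C. Generalization analysis of distributed kernel-based robust gradient descent algorithms. arXiv:2609.11712, **2026**.
6. Caponnetto, A.; Yao, Y. Cross-validation based adaptation for regularization operators in learning theory. *Anal. Appl.* **2010**, *8*, 161–183.
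7. Musco, C.; Musco, C. Recursive sampling for the Nyström method. *NeurIPS* **2017**.
8. Caponnetto, A.; De Vito, E. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.* **2007**, *7*, 331–368.
9. Rudi, A.; Camoriano, R.; Rosasco, L. Less is more: Nyström computational regularization. *NeurIPS* **2015**.
10. Lin, J.; Cevher, V. Convergences of regularized algorithms and stochastic gradient methods with random projections. *J. Mach. Learn. Res.* **2020**, *21*.
11. Cesa-Bianchi, N.; Mansour, Y.; Shamir, O. On the complexity of learning with kernels. *COLT* **2015**.
12. Fernández, M.; Woodruff, D.P.; Yasuda, T. Tight kernel query complexity of kernel ridge regression and kernel k-means clustering. *ICML* **2019**.
13. Blanchard, G.; Mathé, P.; Mücke, N. Lepskii principle in supervised learning. arXiv:1905.10764, **2019**.
14. Nguyen, M.; Mücke, N. A smoothed discrepancy principle for random feature methods and neural networks. arXiv:2609.21017, **2026**.
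15. Wang, C.; Chen, Z.; Wang, Y. Adaptive regularization for random features: A neighboring early-stopping rule with oracle-rate guarantees. arXiv:2608.25513, **2026**.
16. Blanchard, G.; Hoffmann, M.; Reiß, M. Early stopping for statistical inverse problems via truncated SVD estimation. *Electron. J. Stat.* **2018**, *12*, 3204–3231.
17. Kong, W.; Valiant, G. Estimating learnability in the sublinear data regime. *NeurIPS* **2018**.
18. Achlioptas, D.; McSherry, F.; Schölkopf, B. Sampling techniques for kernel methods. *NeurIPS* **2001**.
19. Frangella, Z.; Tropp, J.A.; Udell, M. Randomized Nyström preconditioning. *SIAM J. Matrix Anal. Appl.* **2023**, *44*, 718–752.
20. Ingster, Y.I.; Suslina, I.A. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*; Springer, 2003.
21. Minsker, S. On some extensions of Bernstein's inequality for self-adjoint operators. *Stat. Probab. Lett.* **2017**, *127*, 111–119.
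22. Boucheron, S.; Lugosi, G.; Massart, P. *Concentration Inequalities*; Oxford University Press, 2013.
23. Rudelson, M.; Vershynin, R. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* **2013**, *18*, no. 82.
24. Vershynin, R. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*; Cambridge University Press, 2012.
25. Bakry, D.; Gentil, I.; Ledoux, M. *Analysis and Geometry of Markov Diffusion Operators*; Springer, 2014.
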